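\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pb}{\overline{\Pr}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Rt}{\widetilde{R}_n}
\newcommand{\Rh}{\widehat{R}}
\newcommand{\rh}{\widehat{r}}
\newcommand{\ph}{\widehat{\phi}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Lower bounds for all estimators of the generalization error:\\
the hold-out is asymptotically minimax}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
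Cross-validation is meant to let the same observations serve for training and
for testing. We show that, in the worst case, no method gains anything by such
reuse. Suppose that we must choose among $M$ predictors one with excess risk at
most $a$, and estimate its generalization error within $\eps\le a$, with
confidence $1-\delta$. Asymptotically this takes
$\ln M/(2a^2)+z_\delta^2/(4\eps^2)$ observations, where $z_\delta$ is the
two-sided normal quantile. The costs of the two tasks therefore add up. The
lower bound holds for all selection rules and all estimators, and the hold-out
attains it.

\bigskip

\noindent For classes of VC-dimension $V$ and large samples, we determine the
trade-off between fitting the data and knowing the error. If the empirical risk
must be minimized up to $\alpha\le\sqrt{V/n}$, the optimal quadratic error of
estimation is of order $\min(V/n,\sqrt{V/n}/(n\alpha))$, even for randomized
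predictors. In particular, at a given sample size, no estimator improves on the
sanity-check rate for empirical risk minimizers. The proofs rest on a conjugate
prior with a negative sample size.
\end{abstract}

\section{Introduction and motivation}

\noindent Let $\mathcal{D}_n=(X_i,Y_i)_{1\le i\le n}$ be independent copies of
a pair $(X,Y)$ with unknown distribution $\PP$, and let $L$ be a loss with
values in $[0,1]$. A predictor $\phi$ has risk $R(\phi)=\E L(Y,\phi(X))$. Given
a class $\cC$ of predictors, the statistician has two tasks. The first is to
choose $\ph\in\cC$ with a risk close to $R_{opt}=\inf_{\cC}R$. The second is to
report an estimate $\rh$ of the generalization error $\Rt=R(\ph)$.

The hold-out gives each task its own data: it trains on $n(1-p_n)$ observations
and tests on the other $np_n$. This looks wasteful, and cross-validation, the
bootstrap and the methods of selective inference all try to use the
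observations twice. Their distribution-free guarantees have remained modest.
For empirical risk minimizers over a class of VC-dimension $V$, Cornec
\cite{Cor10} bounds the error of symmetric cross-validation by a
Vapnik--Chervonenkis term in $n(1-p_n)$ plus a Hoeffding term in $np_n$. His
bound for the hold-out has the same form. These are ``sanity-check bounds''
\cite{KR99}: they do not improve on the accuracy $\sqrt{V/n}$ of the training
error. He derives from them an estimation curve and a splitting rule, and warns
that such conclusions depend on the bounds being tight.

\bigskip

\noindent This leads to the following question. \textit{If we are free to design
both the learning algorithm and the estimator, can we guarantee more than we get
by splitting the sample?}

\bigskip

\noindent Our \textbf{main result} says that we cannot. There is a class of $M$
classifiers with the following property. Take any procedure $(\ph,\rh)$, any
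$p_n\in(0,1)$ with $np_n$ an integer, any $\eps>0$ and any $\eta\in(0,1/4]$.
Then, for some distribution,
\[
\Pr\big(\Rt-R_{opt}\ge a(n,p_n)\ \text{ or }\ |\rh-\Rt|>\eps\big)
\ \ge\ \Pr\Big(|\mathcal{N}|>\frac{2\eps\sqrt{np_n}}{1-4b^2}\Big)-3\eta ,
\]
where $\mathcal N$ is a standard normal variable and
\begin{itemize}
\item $\displaystyle b=\min\Big(\frac14,\sqrt{\frac{\ln M}{2n(1-p_n)+4\ln M}}\Big)$,
\item $\displaystyle a(n,p_n)=b-4\sqrt{\frac{\ln(1/(p_n\eta))}{n(1-p_n)}}$.
\end{itemize}

\noindent To first order, $a(n,p_n)$ is the excess risk guaranteed by a training
sample of size $n(1-p_n)$, and the right-hand side is the error probability of
a test sample of size $np_n$. The procedure is not assumed to split anything:
$p_n$ is a free parameter of the bound. We obtain the following conclusions.

\begin{itemize}
\item The sample complexities of learning and of testing add up
(Corollary \ref{cor:add}). Thus a selection rule with the asymptotically
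optimal guarantee never has a $\sqrt n$-consistent error estimate, uniformly
over distributions.
\item Suppose that a procedure predicts as well as the empirical risk minimizer
on $n(1-p_n)$ observations, or fits the data as well. When $p_nV$ is large, its
error cannot be estimated better than with $np_n$ test observations, constant
included (Theorems \ref{thm:gap} and \ref{thm:dom}).
\item Averaging over several predictors gains at most a constant factor in the
previous statement (Theorem \ref{thm:rand}). This gives the order of the
estimation curve of the best possible procedure (Corollary \ref{cor:curve}).
\end{itemize}

\noindent The idea of the proof is simple. A beta prior on an error rate acts
like additional observations. We draw the error rates of the $M$ predictors from
a beta prior whose number of additional observations is \emph{negative}, equal
to $-n(1-p_n)$. After $n$ observations, every predictor that looks good then has
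the posterior of a sample of size $np_n$, however it was selected. Such a prior
has to be truncated, and it puts almost all its mass on bad predictors. The
number of draws needed to obtain a good one turns out to be the $M$ of the union
bound, which is why the constants match.

\bigskip

\noindent Section 2 reviews earlier work and Section 3 fixes the notation. The
results are in Section 4. The lemmas are proved in the appendices.

\section{Short review of the literature on sample reuse}

\noindent The joint problem of choice and assessment goes back to Stone
\cite{Sto74}. Distribution-free bounds for the leave-one-out estimate were
obtained for local rules in \cite{DW79}, and for empirical risk minimizers in
\cite{KR99}. Cornec \cite{Cor10} treats general symmetric cross-validation and
bounded losses. Going beyond sanity-check bounds is described as open in
\cite{ABPS22}. Blum, Kalai and Langford \cite{BKL99} compare $k$-fold and
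progressive validation with the hold-out. Their target is the average risk of
several predictors, a distinction which will matter below.

Most lower bounds concern one estimator. Those of \cite{KR99} are for
leave-one-out. Nachum, Urbanke and Weinberger \cite{NUW25,NUW26} show that the
worst-case quadratic error of $k$-fold cross-validation is at least of order
$\sqrt k/n$ for empirical risk minimizers, and of order $k/n$ for some rules.
Luo and Barber \cite{LB24} treat black-box tests of the expected risk of an
algorithm. The closest work to ours is that of Gastpar, Nachum, Shafer and
Weinberger \cite{GNSW24a,GNSW24b}. They allow arbitrary estimators, relate
estimability to a posterior variance, and exhibit a conflict between learning
and estimability. Their lower bounds concern a constant accuracy in the
overparameterized regime. Here the class is learnable, and we look for the rate
and the constant.

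\bigskip

\noindent In statistics, our problem is that of estimating the mean of a
selected population \cite{SS86}. Splitting was studied by Cox \cite{Cox75}.
Fithian, Sun and Taylor \cite{FST14} show that it is in general inadmissible for
selective tests, and randomized selection is analyzed in \cite{RZ16,ZJ23}.
Kivaranovic and Leeb \cite{KL24} show, for certain intervals with coverage
conditional on the selection, that the length obtained by splitting is a tight
upper bound. We require neither conditional validity nor unbiasedness, and we
optimize over the selection rule.

Three classical facts enter our proof. A conjugate prior acts as a fictitious
sample \cite{DY79}. A posterior distribution is not affected by selection
\cite{Daw94}. A posterior variance can exceed the sampling variance, as one sees
from Tweedie's formula \cite{Efr11}.

\section{Notations and definitions}

\noindent We write $\Rh_k(\phi)$ for the empirical risk on the first $k$
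observations, and $\phi_k$ for a minimizer of $\Rh_k$ over $\cC$. As in
\cite{Cor10}, minimizers are assumed to exist and to be symmetric functions of
these observations, and we leave measurability aside. The VC-dimension of $\cC$
is that of the sets $\{(x,y):L(y,\phi(x))>t\}$ with $\phi\in\cC$ and $0\le t<1$.
We put $G(x)=\Pr(|\mathcal N|\le x)$ and define $z_\delta$ by
$G(z_\delta)=1-\delta$. The letters $c$ and $C$ denote positive universal
constants.

\begin{definition}[Procedure]
A procedure is a pair $(\ph,\rh)\in\cC\times\mathbb R$ computed from
$\mathcal D_n$ and from an independent random seed. Its generalization error is
$\Rt=R(\ph)$, and its training gap is $g_n=\Rh_n(\ph)-\Rh_n(\phi_n)\ge0$.
\end{definition}

\begin{example}[Cross-validation]
Take $\ph=\phi_n$ and let $\rh$ be any cross-validation estimate. Here $g_n=0$.
\end{example}

\begin{example}[Hold-out]
Let $m=np_n$ and $n'=n-m$. Take $\ph=\phi_{n'}$ and $\rh=\Rh_{ts}(\phi_{n'})$,
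where $\Rh_{ts}$ is the empirical risk on the last $m$ observations.
\end{example}

\begin{definition}[Averaged procedure]
An averaged procedure returns a probability distribution $Q$ on $\cC$ and an
estimate $\rh$. In this case $\Rt=\int R\,dQ$ and
$g_n=\int\Rh_n\,dQ-\Rh_n(\phi_n)$.
\end{definition}

\noindent Thus $\Rt$ is then the risk of the randomized predictor which draws a
new $\phi$ from $Q$ for each prediction. Procedures are the case where $Q$ is a
point mass.

\begin{definition}[Sample complexity]
$N(M,a,\eps,\delta)$ is the smallest $n$ such that, for every loss with values
in $[0,1]$ and every class of at most $M$ predictors, some procedure satisfies,
for all $\PP$,
\[
\Pr(\Rt-R_{opt}\le a,\ |\rh-\Rt|\le\eps)\ge1-\delta .
\]
\end{definition}

\begin{definition}[The class $\cC_M$]
Let $\mathcal X=\{0,1\}^M$, $\mathcal Y=\{0,1\}$, and let $L$ be the indicator
loss. The class $\cC_M$ consists of the $M$ coordinates $x\mapsto x_h$. Its
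VC-dimension is at most $\log_2M$.
\end{definition}

\section{Results}

\subsection{Hypotheses $\cH$}

\noindent We suppose that $m=np_n$ is an integer with $1\le m<n$, and we put
$n'=n-m$. We also suppose that $0<\eta\le1/4$ and that $b$ satisfies
\[
0<b\le\frac14,\qquad b^2\le\frac{\ln M}{2n'+4\ln M}.
\]
\textbf{These assumptions are referred to as $\cH$.} We shall write
\[
\Gamma=\ln\frac1{p_n\eta}>1,\qquad
H(\eps)=G\Big(\frac{2\eps\sqrt m}{1-4b^2}\Big).
\]
When $\ln M=o(n')$, the largest admissible $b$ is equivalent to
$\sqrt{\ln M/(2n')}$.

In the lower bounds, $\PP$ is drawn from a prior which does not depend on the
procedure. We denote by $\Pb$ and $\Eb$ the joint probability and expectation
over $\PP$, the sample and the seed. A bound on such an average holds for at
least one $\PP$.

\subsection{Hold-out cross-validation}

\noindent We first record the elementary upper bounds that are to be matched.

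\begin{proposition}[Hold-out]\label{prop:ho}
The hold-out satisfies the following for every $\PP$ and every $\eta\in(0,1)$.
\begin{enumerate}
\item $\Pr(|\rh-\Rt|>\eps)\le2e^{-2m\eps^2}$ and $\E(\rh-\Rt)^2\le1/(4m)$.
\item If $|\cC|\le M$, then with probability at least $1-2\eta$,
\[
\Rt-R_{opt}\le\sqrt{\frac{\ln M}{2n'}}+\sqrt{\frac{2\ln(1/\eta)}{n'}} .
\]
\item If $|\cC|\le M$ and $p_n\le1/2$, then with probability at least $1-3\eta$,
\[
g_n\le p_n\Big(\sqrt{\frac{\ln M}{2n'}}+3\sqrt{\frac{\ln(1/\eta)}m}\Big).
\]
\item If $\cC$ has VC-dimension at most $V$, with $V\ge1$, and $p_n\le1/2$, then
$\E g_n\le Cp_n\sqrt{V/n}$.
\end{enumerate}
\end{proposition}

\noindent{\bfseries Proof.} For the first point, condition on the training
sample. For the second, let $\phi^\star$ minimize $R$ over $\cC$. Then
$\Rt-R_{opt}\le\max_{\cC}(R-\Rh_{n'})+(\Rh_{n'}-R)(\phi^\star)$, and we apply
Hoeffding's inequality and the union bound.

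Next, $\Rh_n=(1-p_n)\Rh_{n'}+p_n\Rh_{ts}$. Using
$\Rh_{n'}(\phi_{n'})\le\Rh_{n'}(\phi_n)$ twice, as in the comparison of
cross-validation with resubstitution in \cite{Cor10}, we get
\[
\frac{g_n}{p_n}\le\Rh_{ts}(\phi_{n'})-\Rh_{ts}(\phi_n)
\le(\Rh_{ts}-R)(\phi_{n'})+(R-\Rh_{n'})(\phi_{n'})
+\frac{(\Rh_n-\Rh_{ts})(\phi_n)}{1-p_n}.
\]
The first term is a centered mean of $m$ conditionally independent losses. The
numerator of the third is the error of a sample of size $m$ drawn without
replacement, because $\phi_n$ is symmetric. Hoeffding's inequality applies to
both, and the union bound to the middle term. This gives the third point. The
first and third terms have mean zero, so the fourth point follows from
\eqref{eq:vc} in the appendices. $\Box$

\subsection{Procedures with a small excess risk}

\begin{theorem}[Excess risk]\label{thm:main}
Suppose that $\cH$ holds. There is a prior such that, for every procedure on
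$\cC_M$ and all $\eps>0$,
\[
\Pb\Big(\Rt-R_{opt}<b-4\sqrt{\Gamma/n'},\ \ |\rh-\Rt|\le\eps\Big)\le H(\eps)+3\eta .
\]
\end{theorem}

\noindent We begin with the construction. Put $\theta_0=1/2-b$ and
\[
\theta(\psi)=\frac{\theta_0e^\psi}{1-\theta_0+\theta_0e^\psi},\qquad
\Lambda(\psi)=\ln(1-\theta_0+\theta_0e^\psi)-\theta_0\psi .
\]
Then $\Lambda(0)=0$, $\Lambda'=\theta-\theta_0$ and
$\Lambda''=\theta'=\theta(1-\theta)$. Define $w$ by $\theta(w)=1/2$, and let
$v=1/4-b^2\ge3/16$. For $0\le\psi\le w$ we have
\begin{equation}\label{eq:Lambda}
v\le\Lambda''(\psi)\le\frac14,\qquad
\frac{v\psi^2}2\le\Lambda(\psi)\le\frac{\psi^2}8,\qquad
\theta(\psi)\le\theta_0+\frac\psi4 .
\end{equation}
In particular $w\ge4b$. Let $\nu$ be Lebesgue measure on $[0,w]$ plus an atom of
mass $8/\sqrt m$ at $w$, and set
\[
Z=\int e^{n'\Lambda}\,d\nu,\qquad
\lambda=\frac{\eta^3}{14}\sqrt{\min(m,n')},\qquad M'=\lfloor\lambda Z\rfloor .
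\]
Draw $\psi_1,\dots,\psi_{M'}$ independently from
$Z^{-1}e^{n'\Lambda(\psi)}\nu(d\psi)$. Given these, $\PP$ is the following
distribution. The label $Y$ is a fair bit. For $h\le M'$, the $h$-th coordinate
of $X$ differs from $Y$ with probability $\theta(\psi_h)$, independently over
$h$ and independently of $Y$. The remaining coordinates are copies of the first,
so we may ignore them. Predictor $h$ has risk
$\theta(\psi_h)\in[\theta_0,1/2]$.

The \emph{score} of a predictor on $k$ observations is its number of errors
minus $k\theta_0$. Let $q_k$ be the law of the score when $\psi=0$. For general
$\psi$, the score equals $s$ with probability $q_k(s)e^{\psi s-k\Lambda(\psi)}$.
Hence, for $k=n'+m'$,
\begin{equation}\label{eq:erase}
\Pb(\text{score of }h=s,\ \psi_h\in d\psi)
=Z^{-1}q_k(s)\,e^{\psi s-m'\Lambda(\psi)}\,\nu(d\psi).
\end{equation}
The prior has cancelled $n'$ of the observations. Let $S_h$ be the score of $h$
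on the whole sample. Given $\mathcal D_n$, the $\psi_h$ are independent, and
$\psi_h$ has law $\Pi_{S_h}$, where
\[
\Pi_s(d\psi)\ \propto\ e^{\psi s-m\Lambda(\psi)}\,\nu(d\psi).
\]
We need two lemmas, proved in the appendices. Put $\rho=4\sqrt{\Gamma/n'}$ and
$s_0=\sqrt{m\ln(1/\eta)/2}$.

\begin{lemma}\label{lem:prior}
Suppose that $\cH$ holds and $\rho\le b$. Then $1\le\lambda Z/2\le M'\le M$, and
\[
\Pb(R_{opt}>\theta_0+\rho)\le\eta,\qquad \Pb(\min_hS_h<s_0)\le\eta .
\]
\end{lemma}

\begin{lemma}\label{lem:post}
Suppose that $\cH$ holds and $s\ge s_0$.
\begin{enumerate}
\item If $I\subset[0,w)$ is an interval of length $\ell$, then
$\Pi_s(I)\le G(\ell\sqrt m/4)+\eta$.
\item If $s\le mb-2\sqrt{m\Gamma}$, then $\Pi_s(\{w\})\le\eta$.
\end{enumerate}
\end{lemma}

\noindent{\bfseries Proof of Theorem \ref{thm:main}.} If $\rho>b$ the event is
empty, so let $\rho\le b$. Denote by $\widehat h$ the index of $\ph$. Given the
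sample and the seed, $\widehat h$ and $\rh$ are fixed, and $\psi_{\widehat h}$
has law $\Pi_{S_{\widehat h}}$. Since $\theta'\ge v$, the set
$\{\psi\in[0,w):|\rh-\theta(\psi)|\le\eps\}$ is an interval of length at most
$2\eps/v$. By Lemma \ref{lem:post}, on the event $S_{\widehat h}\ge s_0$,
\begin{equation}\label{eq:cond}
\Pb\big(\Rt<1/2,\ |\rh-\Rt|\le\eps\ \big|\ \text{sample, seed}\big)\le H(\eps)+\eta .
\end{equation}
By Lemma \ref{lem:prior}, it follows that
\begin{equation}\label{eq:key}
\Pb(\Rt<1/2,\ |\rh-\Rt|\le\eps)\le H(\eps)+2\eta .
\end{equation}
Finally, $R_{opt}\le\theta_0+\rho$ outside an event of probability $\eta$. In
that case $\Rt-R_{opt}<b-\rho$ implies $\Rt<1/2$. $\Box$

\bigskip

\noindent Together with Proposition \ref{prop:ho}, this determines the sample
complexity.

\begin{corollary}[Learning and testing add up]\label{cor:add}
Let $M\to\infty$ and $a\to0$, with $\eps\le a$, $\delta\le1/2$ and
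$\ln(1/\delta)=o(\ln M)$. Then
\[
N(M,a,\eps,\delta)\sim\frac{\ln M}{2a^2}+\frac{z_\delta^2}{4\eps^2}.
\]
\end{corollary}

\noindent{\bfseries Proof.} Call the two terms $N_1$ and $N_2$. Both tend to
infinity, since $z_\delta\ge0.67$. Fix $\gamma\in(0,1/4)$ and take
$\eta=\delta/\ln M$.

For the upper bound, use the hold-out with $n'=\lceil(1+\gamma)N_1\rceil$ and
$m=\lceil(1+\gamma)N_2\rceil$. By Proposition \ref{prop:ho}, its excess risk is
at most $a/\sqrt{1+\gamma}+o(a)\le a$, outside an event of probability
$2\eta=o(\delta)$. It remains to check that
$\limsup\delta^{-1}\sup_\PP\Pr(|\rh-\Rt|>\eps)<1$, and we may assume that
$\delta$ converges to some $\delta_0$. If $\delta_0=0$, Hoeffding's bound
$2e^{-(1+\gamma)z_\delta^2/2}$ is $o(\delta)$. If $\delta_0>0$, we use the
central limit theorem for bounded triangular arrays. As the variance of a loss
is at most $1/4$, the upper limit of the probability is at most
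$1-G(z_{\delta_0}\sqrt{1+\gamma})<\delta_0$.

For the lower bound, take $b=(1+\gamma)a$, $n'=\lfloor(1-3\gamma)N_1\rfloor$ and
$m=\lfloor(1-3\gamma)N_2\rfloor$. Since $(1-3\gamma)(1+\gamma)^2<1$, $\cH$ holds
eventually. Since $\eps\le a$, we have $1/p_n=O(\ln M)$. Therefore
$\Gamma=o(\ln M)$ and $\rho=o(a)$, so that $a<b-\rho$ eventually. Likewise
$H(\eps)\le G((1-\gamma)z_\delta)$ eventually. The hazard rate of $|\mathcal N|$
is at least $\sqrt{2/\pi}$, so $1-G((1-\gamma)z_\delta)\ge e^{\gamma/2}\delta$.
By Theorem \ref{thm:main}, every procedure on $\cC_M$ with $n'+m$ observations
fails, for some $\PP$, with probability at least
$e^{\gamma/2}\delta-3\eta>\delta$. This covers smaller samples too, since a
procedure may ignore observations. Let $\gamma\to0$. $\Box$

\bigskip

\noindent In particular, suppose that a procedure reaches the excess risk $a$
with $n\sim N_1$ observations. Then any accuracy $\eps$ that it guarantees has
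$N_2=o(n)$, which forces $\eps\sqrt n\to\infty$.

\subsection{Procedures close to empirical risk minimization}

\noindent We now replace the condition on the excess risk by a comparison with
an empirical risk minimizer. The first comparison is on the learning sample.

\begin{theorem}[Training gap]\label{thm:gap}
Suppose that $\cH$ holds and $p_n\le1/2$. There is a prior such that, for every
procedure on $\cC_M$ and all $\eps>0$,
\[
\Pb\Big(g_n\le p_n\big(b-7\sqrt{\Gamma/m}\big),\ \ |\rh-\Rt|\le\eps\Big)\le H(\eps)+4\eta .
\]
\end{theorem}

\noindent If $\ln M=o(n)$, $\Gamma=o(p_n\ln M)$ and $b$ is maximal, the threshold
is equivalent to $p_n\sqrt{\ln M/(2n')}$. This is the training gap of the
hold-out in Proposition \ref{prop:ho}, with the same constant. We use one more
lemma on the same prior.

\begin{lemma}\label{lem:erm}
Suppose that $\cH$ holds and $p_n\le1/2$. Let $1\le m'\le m$ and
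$\Gamma'=\ln(n/(m'\eta))$, and suppose that $5\sqrt{\Gamma'/m'}\le b$. Then
$\rho\le b$, and the scores $S'_h$ on the first $n'+m'$ observations satisfy
\[
\Pb\big(\min_hS_h'>5\sqrt{m'\Gamma'}\big)\le\eta .
\]
Moreover, $\Pb\big(R(\phi_{n'+m'})>\theta_0+40\sqrt{\Gamma'/m'}\big)\le2\eta$.
\end{lemma}

\noindent{\bfseries Proof of Theorem \ref{thm:gap}.} We may assume that
$b\ge7\sqrt{\Gamma/m}$, since the event is empty otherwise. By Lemma
\ref{lem:prior} and Lemma \ref{lem:erm} with $m'=m$, we have
$s_0\le\min_hS_h\le5\sqrt{m\Gamma}$ outside an event of probability $2\eta$. Now
$ng_n=S_{\widehat h}-\min_hS_h$. So the condition on $g_n$ gives
\[
s_0\le S_{\widehat h}\le mb-2\sqrt{m\Gamma}.
\]
This event is determined by the sample and the seed. On it, the conditional
probability of $\Rt=1/2$ is at most $\eta$ by Lemma \ref{lem:post}. We conclude
with \eqref{eq:cond}. $\Box$

\bigskip

\noindent The second comparison is in terms of the true risk. The tolerance
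allowed in \eqref{eq:dom} may be much larger than the accuracy $1/\sqrt m$ under
study.

\begin{theorem}[Quadratic error]\label{thm:dom}
Let $n\to\infty$, with integers $V=o(n)$ and $m=np_n$ such that $p_n\le1/3$ and
$p_nV/\ln(1/p_n)\to\infty$. Consider procedures on $\cC_{2^V}$ such that
\begin{equation}\label{eq:dom}
\E\Rt\le\E R(\phi_{n-m})+o\big(\sqrt{V/n}\big)\quad\text{uniformly in }\PP .
\end{equation}
Then
\[
\sup_\PP\E(\rh-\Rt)^2\ge\frac{1-o(1)}{4m}.
\]
\end{theorem}

\noindent The hold-out satisfies \eqref{eq:dom} on every class, and its quadratic
error is at most $1/(4m)$.

\bigskip

\noindent{\bfseries Proof.} Fix $\gamma,\eta\in(0,1/4]$ and let
$m'=\lceil\gamma m\rceil$. Note that $m\to\infty$. Build the prior with $m+m'$ in
place of $m$, with $M=2^V$, and with the largest admissible $b$. Then
$n'+m'=n-m$, and $b$ is of order $\sqrt{V/n}$ and tends to $0$. Moreover
$\Gamma'/(m'b^2)=O(\ln(1/p_n)/(p_nV))\to0$.

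All risks lie in $[\theta_0,\theta_0+b]$. Hence Lemma \ref{lem:erm} and
\eqref{eq:dom} give $\Eb\Rt-\theta_0\le(2\eta+o(1))b$. By Markov's inequality,
$\Pb(\Rt=1/2)\le3\eta$ eventually. Put
$W=2\sqrt{m+m'}\,|\rh-\Rt|/(1-4b^2)$. By \eqref{eq:key},
$\Pb(W\le x)\le G(x)+5\eta$ for all $x>0$. Thus
\[
\Eb W^2\ge\int_0^\infty2x\,(1-G(x)-5\eta)_+\,dx .
\]
The integral tends to $\E\mathcal N^2=1$ as $\eta\to0$. It remains to let
$\gamma\to0$. $\Box$

\subsection{Averaged procedures}

\noindent In the previous construction the risks of the good predictors are
independent given the sample, so their average can be estimated accurately. One
might therefore hope to escape the lower bounds with a Gibbs distribution, or
with the average of the predictors trained on the folds. The next theorem shows
that this gains at most a constant factor over Theorems \ref{thm:gap} and
\ref{thm:dom}. It also covers small test samples, down to $m=0$.

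\begin{theorem}[Averaged procedures]\label{thm:rand}
There are universal constants $c_0,C_0>0$ such that the following holds. Let
$V\ge4$, $n\ge16V$ and $0\le m=np_n\le n/2$. If $p_nV\ge4$, suppose also that
$n\ge C_0V^2$. There is a class of classifiers of VC-dimension at most $V$ on
which every averaged procedure satisfying one of the two conditions
\begin{itemize}
\item[(a)] $\E g_n\le c_0\max(p_n,1/V)\sqrt{V/n}$ for all $\PP$,
\item[(b)] $\E\Rt\le\E R(\phi_{n-m})+c_0\sqrt{V/n}$ for all $\PP$,
\end{itemize}
has
\[
\sup_\PP\E(\rh-\Rt)^2\ge c\,\min\Big(\frac1m,\frac Vn\Big).
\]
\end{theorem}

\noindent We place independent small copies of the construction in $K$ cells.
Each copy has too few promising predictors for averaging to help. Let
$w=\sqrt{V/n}\le1/4$ and $\theta_0=1/(1+e^w)$, and define $\theta$ and $\Lambda$
as before. Then $\theta(w)=1/2$ and \eqref{eq:Lambda} holds. Put
\[
K=\max(1,\lfloor p_nV/2\rfloor),\qquad n_0=n/K,\qquad\beta=n_0w^2=V/K\ge4,
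\]
\[
Z=e^{n_0\Lambda(w/2)}+e^{n_0\Lambda(w)},\qquad M=\lceil\sqrt\beta\,Z\rceil .
\]
We have $K\le\max(1,p_nV)\le4K$ and $M\le3\sqrt\beta\,e^{\beta/8}\le2^\beta$.

The input space is $\{1,\dots,K\}\times\{0,1\}^M$, and we call the first
component the cell. A predictor chooses one of the $M$ coordinates in each cell.
There are $M^K\le2^V$ predictors, so the VC-dimension is at most $V$.

Draw independent variables $\psi_{jh}\in\{w/2,w\}$, giving the value $\psi$ the
probability $e^{n_0\Lambda(\psi)}/Z$. Under $\PP$, the cell is uniform and $Y$
is an independent fair bit. In cell $j$, the coordinates differ from $Y$
independently, with probabilities $\theta(\psi_{jh})$. The two possible error
rates are $1/2$ and $1/2-\Delta$, where $\Delta\ge vw/2\ge3w/32$.

Let $S_{jh}$ be the score of coordinate $h$ on the observations in cell $j$, and
let $\pi_{jh}$ be the posterior probability that $\psi_{jh}=w/2$. A cell with $k$
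observations is \emph{regular} if $k\ge n_0/4$ and $|k-n_0|\le5/w^2$. These
definitions, and the next lemma, apply both to the whole sample and to its first
$n-m$ observations.

\begin{lemma}\label{lem:cell}
A given cell is irregular with probability at most $\iota$, where $\iota=0$ if
$p_nV<4$ and $\iota=V^2/n$ otherwise. Given that cell $j$ is regular:
\begin{enumerate}
\item $e^{-1}\le e^{wS_{jh}/2}\,\pi_{jh}/(1-\pi_{jh})\le e$ for all $h$;
\item for every real $t$, the expected number of $h$ with $S_{jh}\le t/w$ is at
most $C(e^{t/2}+e^t)$;
\item $\min_hS_{jh}\le1/w$ with probability at least $c$.
\end{enumerate}
\end{lemma}

\noindent{\bfseries Proof of Theorem \ref{thm:rand}.} We can make $\iota$ as
small as we wish by the choice of $C_0$. In particular there is a universal
$c_1>0$ such that, for either sample, a given cell is regular and has
$\min_hS_{jh}\le1/w$ with probability at least $c_1$. Let $Q_j$ be the law under
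$Q$ of the coordinate chosen in cell $j$. For the whole sample, put
\[
F(t)=\frac1K\sum_j\Eb\,Q_j\{h:S_{jh}\le t/w\}.
\]
We proceed in three steps.

\begin{enumerate}
\item \textit{Under (a) or (b), $F(t)\ge c_1/10$ for all $t$ above a universal
constant.} We have
\[
ng_n=\sum_{j,h}Q_j(h)\big(S_{jh}-\min_{h'}S_{jh'}\big)
\ge\frac1w\sum_j\Big(\mathbf 1_{\{\min_hS_{jh}\le1/w\}}-Q_j\{h:S_{jh}\le2/w\}\Big).
\]
Under (a), $n\Eb g_n\le4c_0K/w$. Hence $F(2)\ge c_1-4c_0$, which suffices for
small $c_0$.

For (b), notice that $\phi_{n-m}$ chooses in each cell a coordinate of minimal
score on the first $n-m$ observations. If the cell is regular and this score is
at most $1/w$, the chosen coordinate has error rate $1/2-\Delta$ with posterior
probability at least $1/(1+e^{3/2})\ge1/6$. So
$\Eb R(\phi_{n-m})\le1/2-c_1\Delta/6$. For small $c_0$, (b) then gives
$\Eb\Rt\le1/2-c_1\Delta/8$. By the first point of Lemma \ref{lem:cell},
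\[
\frac{c_1}8\le\frac1K\sum_{j,h}\Eb\,Q_j(h)\pi_{jh}\le F(t)+e^{1-t/2}+\iota ,
\]
and the claim follows.

\item \textit{The procedure puts weight on coordinates whose risk is
uncertain.} Let $U$ be the set of pairs $(j,h)$ such that cell $j$ is regular
and $|S_{jh}|\le t/w$. Apply the second point of Lemma \ref{lem:cell} at $-t$.
For a large enough universal $t$, which we now fix,
\[
\frac1K\,\Eb\sum_{(j,h)\in U}Q_j(h)\ge F(t)-\iota-2Ce^{-t/2}\ge\frac{c_1}{20}.
\]
The same lemma gives $\Eb|U|\le CK$, and $\pi_{jh}(1-\pi_{jh})\ge c$ on $U$.

\item \textit{The posterior variance is large.} We have
$\Rt=K^{-1}\sum_{j,h}Q_j(h)\theta(\psi_{jh})$. Given the sample and the seed,
$Q$ and $\rh$ are fixed and the $\psi_{jh}$ are independent. By the
Cauchy--Schwarz inequality,
\[
\Eb(\rh-\Rt)^2\ge\frac{\Delta^2}{K^2}\,\Eb\sum_{j,h}Q_j(h)^2\pi_{jh}(1-\pi_{jh})
\ge\frac{c\Delta^2}{K^2}\,\frac{\big(\Eb\sum_UQ_j(h)\big)^2}{\Eb|U|}
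\ge\frac{cV}{nK}.
\]
\end{enumerate}
Since $K\le\max(1,p_nV)$, this is the announced bound. $\Box$

\bigskip

\noindent The estimation curve of \cite{Cor10} is an upper bound for a given
cross-validation procedure. We can now give the corresponding curve for the best
of all procedures.

\begin{definition}[Optimal estimation curve]
Let
\[
\mathcal E(n,V,\alpha)=\sup_{\cC}\ \inf\ \sup_\PP\ \E(\rh-\Rt)^2 .
\]
The first supremum is over classes and losses of VC-dimension at most $V$. The
infimum is over procedures with $\E g_n\le\alpha$ for all $\PP$.
\end{definition}

\begin{corollary}[Optimal estimation curve]\label{cor:curve}
For $V\ge4$, $n\ge CV^2$ and $0\le\alpha\le\sqrt{V/n}$, we have, up to universal
constants,
\[
\mathcal E(n,V,\alpha)\asymp\min\Big(\frac Vn,\ \frac{\sqrt{V/n}}{n\alpha}\Big).
\]
The same holds if averaged procedures are allowed. For $\alpha=0$, it is enough
that $n\ge16V$.
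\end{corollary}

\noindent{\bfseries Proof.} Put $w=\sqrt{V/n}$. The minimizer $\phi_n$ with its
training error has $g_n=0$ and quadratic error at most $CV/n$, by \eqref{eq:vc}.
When the second term of the minimum is the smaller one, use the hold-out with
$m=\lfloor cn\alpha/w\rfloor\ge1$, and apply Proposition \ref{prop:ho}.

Conversely, if $\alpha\le c_0w/4$, apply Theorem \ref{thm:rand}(a) with
$m=\lceil n\alpha/(c_0w)\rceil$. If $\alpha>c_0w/4$, the claimed bound is of
order $1/n$. It then holds already for a single classifier, whose risk is a
Bernoulli mean. $\Box$

\subsection{Discussion}

\noindent Our lower bounds are worst-case statements over classes and
distributions, at a given sample size. They are compatible with the
inadmissibility of splitting \cite{FST14} and with the good behaviour of
cross-validation for stable algorithms. They do not determine the curve of a
particular class such as half-spaces. We also do not know whether the condition
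$n\ge C_0V^2$ is needed in Theorem \ref{thm:rand}.

\subsubsection*{One predictor versus an average}

\noindent Corollary \ref{cor:add} concerns a predictor of the class. For general
losses this need not be a restriction. Take no input, let $Y\in\{0,1\}^M$ be the
vector of errors, and let a prediction be an index $h$ with loss $Y_h$. Then
every deterministic predictor is in the class, and the proof is unchanged.

For averaged procedures, on the other hand, the sum in Corollary \ref{cor:add}
can be replaced by a maximum. This follows from two known results. Run
exponential weights through the sample, with regret at most $\sqrt{n\ln M/2}$
\cite[Theorem 2.2]{CL06}. Let $Q$ be the mean of the $n$ successive weight
vectors, and let $\rh$ be the mean loss incurred, which is the progressive
validation estimate of \cite{BKL99}. The Hoeffding--Azuma inequality gives
$\Pr(|\rh-\Rt|>\eps)\le2e^{-2n\eps^2}$. It also gives the second point of
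Proposition \ref{prop:ho} with $n$ in place of $n'$. Hence
$(1+o(1))\max(N_1,N_2)$ observations suffice in the regime of Corollary
\ref{cor:add} when $\delta\to0$.

So the data can serve twice for a randomized predictor, as long as only a
worst-case bound on the excess risk is required. By Theorem \ref{thm:rand}(b),
this ceases to be true, up to a constant, once the predictor has to compete with
empirical risk minimization under every distribution.

\subsubsection*{Estimation curve}

\noindent The curve of Corollary \ref{cor:curve} has a phase transition at
$\alpha\asymp1/\sqrt{nV}$. Below it, the training error is an optimal estimator
up to a constant, and the sanity-check rate cannot be improved. Above it, the
hold-out is optimal. A quadratic error of order $1/n$ requires a training gap of
order $\sqrt{V/n}$, that is, the gap caused by setting aside a fixed fraction of
the sample.

\subsubsection*{Optimal splitting}

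\noindent For a prescribed excess risk, accuracy and confidence, Corollary
\ref{cor:add} gives the test fraction
\[
p_n^\star=\Big(1+\frac{2\eps^2\ln M}{a^2z_\delta^2}\Big)^{-1}.
\]
One may instead minimize the sum $\alpha+\sqrt{\mathcal E(n,V,\alpha)}$ of the
training gap and the estimation error. The minimum is reached at
$\alpha\asymp V^{1/6}/\sqrt n$, by the hold-out with $p_n\asymp V^{-1/3}$. This
is the order of the splitting rule which Cornec \cite{Cor10} obtained from an
upper bound. For this criterion, it is optimal up to a constant among all
procedures.

\section{Appendices}

\subsection{Notations and definitions}

\begin{center}
\begin{tabular}{lll}
\hline
Name & Notation & Definition\\ \hline\hline
Test and training sizes & $m$, $n'$ & $np_n$, $n(1-p_n)$\\
Generalization error & $\Rt$ & $R(\ph)$, or $\int R\,dQ$\\
Training gap & $g_n$ & empirical risk minus its minimum over $\cC$\\
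Score & $S_h$ & number of errors of $h$ minus $n\theta_0$\\
Prior & & $Z^{-1}e^{n'\Lambda(\psi)}\nu(d\psi)$\\
Posterior & $\Pi_s$ & proportional to $e^{\psi s-m\Lambda(\psi)}\nu(d\psi)$\\ \hline
\end{tabular}
\end{center}

\subsection{Proofs}

\noindent We use three standard results. The first is Hoeffding's inequality
\cite{Hoe63}. A mean of $k$ variables in $[0,1]$, independent or sampled without
replacement, exceeds its expectation by $t$ with probability at most
$e^{-2kt^2}$.

The second is the chaining bound for a class of VC-dimension at most $V$, with
$V\ge1$:
\begin{equation}\label{eq:vc}
\E\sup_{\cC}|\Rh_k-R|^2\le CV/k .
\end{equation}
For indicators, see \cite[Theorems 2.6.4 and 2.14.1]{VW96}. The general case
follows from $L=\int_0^1\mathbf 1_{\{L>t\}}dt$.

The third concerns binomial probabilities. For $\theta_0\in[1/4,1/2]$ and $s$ in
the lattice $\mathbb Z-k\theta_0$,
\begin{equation}\label{eq:binom}
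q_k(s)\le\frac C{\sqrt k},\qquad\text{and}\qquad
q_k(s)\ge\frac1{\sqrt{2k}}\exp\Big(-\frac{8s^2}{3k}\Big)\quad\text{if }0\le s\le\frac k4 .
\end{equation}
Both follow from Stirling's formula. For the second,
\cite[Lemma 4.7.1]{Ash65} gives $q_k(s)\ge(2k)^{-1/2}e^{-k\kappa}$, where
$\kappa$ is the Kullback divergence of the Bernoulli law of mean $\theta_0+s/k$
from that of mean $\theta_0$. Both means lie in $[1/4,3/4]$, so
$\kappa\le\frac83(s/k)^2$.

\subsubsection{Proof of Lemma \ref{lem:prior}}

\noindent Put $u=n'\Lambda(w)$. By $\cH$,
\[
u=n'\int_{\theta_0}^{1/2}\frac{\theta-\theta_0}{\theta(1-\theta)}\,d\theta
\le\frac{n'b^2}{2v}=\frac{2n'b^2}{1-4b^2}\le\ln M .
\]
By convexity, $n'\Lambda(\psi)\le u\psi/w$ on $[0,w]$. Also $u\ge n'vw^2/2$.
Therefore
\[
\int_0^we^{n'\Lambda(\psi)}d\psi\le we^u\min(1,1/u)\le\frac{we^u}{\sqrt u}
\le e^u\sqrt{\frac2{n'v}}\le\frac{4e^u}{\sqrt{n'}} .
\]
Adding the atom, $Z\le12e^u/\sqrt{\min(m,n')}$. Hence $M'\le\lambda Z\le M$.

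Next, let $J=[2\rho,4\rho]\subset[0,w]$. By \eqref{eq:Lambda}, on $J$ we have
$\theta\le\theta_0+\rho$ and $n'\Lambda\ge3n'\rho^2/8=6\Gamma$. Since
$\rho\ge1/\sqrt{n'}$ and $\min(m,n')/n'\ge p_n$,
\[
\lambda\int_Je^{n'\Lambda}d\nu\ge2\lambda\rho\,e^{6\Gamma}
\ge\frac{\eta^3\sqrt{p_n}}7\,(p_n\eta)^{-6}\ge\frac2\eta .
\]
Thus $\lambda Z\ge8$ and $M'\ge\lambda Z/2$. It follows that
$M'\,\Pb(\psi_1\in J)\ge1/\eta$. So the probability that no $\psi_h$ lies in $J$
is at most $e^{-1/\eta}\le\eta$. This gives the bound on $R_{opt}$.

Finally, sum \eqref{eq:erase} over $s<s_0$ and over $h$, and use
$\Lambda(\psi)\ge v\psi^2/2$:
\[
\Pb(\min_hS_h<s_0)\le\lambda\int e^{\psi s_0-mv\psi^2/2}\,\nu(d\psi)
\le\lambda\,e^{s_0^2/(2mv)}\Big(\sqrt{\frac{2\pi}{mv}}+\frac8{\sqrt m}\Big)
\le\frac{14\lambda}{\sqrt m}\,\eta^{-4/3}\le\eta .\quad\Box
\]

\subsubsection{Proof of Lemma \ref{lem:post}}

\noindent Let $f(\psi)=e^{\psi s-m\Lambda(\psi)}$ on $[0,w]$. The function
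$\ln f$ is concave, with slope $s$ at $0$ and slope $s-mb$ at $w$. By
\eqref{eq:Lambda}, the function $\chi(\psi)=\ln f(\psi)+m\psi^2/8$ is convex.
For the first point, put $x=\ell\sqrt m/4$. We may assume that $\ell>0$, and we
distinguish two cases.

\bigskip

\noindent Suppose first that $s>mb$. Then $f$ is increasing, so
$\int_If\le\ell f(w)$. Comparing $I$ with the atom,
\[
\Pi_s(I)\le\frac{\ell}{\ell+8/\sqrt m}=\frac x{x+2}\le G(x).
\]
The last inequality holds for $x\le1$ because $G(x)\ge G(1)x\ge x/2$. It holds
for $x\ge1$ because $1-G(x)\le e^{-x^2/2}\le1/(1+x/2)$.

\bigskip

\noindent Suppose now that $s\le mb$. Extend $\chi$ to a convex function on
$\mathbb R$ by its tangents at $0$ and at $w$, and extend $f$ accordingly as
$e^{\chi(\psi)-m\psi^2/8}$. Let $A$ be the affine function which agrees with
$\chi$ at the two endpoints of $I$. Then $f_0(\psi)=e^{A(\psi)-m\psi^2/8}$ is
proportional to a normal density of variance $4/m$. By convexity, $f\le f_0$ on
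$I$ and $f\ge f_0$ outside $I$. Hence
\begin{equation}\label{eq:gauss}
\frac{\int_If}{\int_{\mathbb R}f}\le\frac{\int_If_0}{\int_{\mathbb R}f_0}\le G(x).
\end{equation}

It remains to compare $\int_{\mathbb R}f$ with the normalizing constant
$\int f\,d\nu$. We have $f(\psi)\ge e^{\psi s-m\psi^2/8}$ everywhere, with
equality for $\psi\le0$. So the part on the left is small:
\[
\frac{\int_{-\infty}^0f}{\int_{\mathbb R}f}\le\Pr\Big(\mathcal N\le-\frac{2s}{\sqrt m}\Big)
\le\frac12e^{-2s_0^2/m}=\frac\eta2 .
\]
On the right, $f(w+y)=f(w)e^{(s-mb)y-my^2/8}\le f(w)e^{-my^2/8}$ for $y\ge0$.
Thus $\int_w^\infty f\le f(w)\sqrt{2\pi/m}$, which is less than the contribution
$8f(w)/\sqrt m$ of the atom. It follows that
$\int f\,d\nu\ge(1-\eta/2)\int_{\mathbb R}f$. With \eqref{eq:gauss}, we get
$\Pi_s(I)\le G(x)/(1-\eta/2)\le G(x)+\eta$.

\bigskip

\noindent For the second point, put $y_0=4\sqrt{\Gamma/m}$. Since $s\ge0$, the
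hypothesis gives $2y_0\le4b\le w$. By the convexity of $\chi$, for
$y\in[y_0,2y_0]$,
\[
f(w-y)\ge f(w)\exp\big(2\sqrt{m\Gamma}\,y-my^2/8\big)\ge f(w)e^{6\Gamma}.
\]
Therefore $\Pi_s(\{w\})\le8e^{-6\Gamma}/(y_0\sqrt m)\le2\eta^6\le\eta$. $\Box$

\subsubsection{Proof of Lemma \ref{lem:erm}}

\noindent We have $\Gamma'\ge\Gamma$ and $m'\le m\le n'$. So $\rho\le b$, and
Lemma \ref{lem:prior} gives $M'/Z\ge\lambda/2=\eta^3\sqrt m/28$. Put $k=n'+m'$,
so that $2m'\le k\le n$, and put $s_1=5\sqrt{m'\Gamma'}\le m'b$.

The interval $[s_1-\sqrt{m'},s_1]$ contains at least $\sqrt{m'}/2$ points of the
lattice $\mathbb Z-k\theta_0$. Let $s$ be one of them. Then
$4\sqrt{m'\Gamma'}\le s\le m'b$, and \eqref{eq:binom} gives
$q_k(s)\ge(2n)^{-1/2}e^{-4s^2/(3m')}$. Integrating over
$[4s/m'-2/\sqrt{m'},\,4s/m']\subset[0,w]$, we also find
\[
\int e^{\psi s-m'\Lambda(\psi)}\nu(d\psi)\ge\int_0^we^{\psi s-m'\psi^2/8}d\psi
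\ge\frac2{\sqrt{m'}}\,e^{2s^2/m'-1/2}\ge\frac{e^{2s^2/m'}}{\sqrt{m'}} .
\]
Since $2s^2/(3m')\ge10\Gamma$, identity \eqref{eq:erase} yields
\[
M'\,\Pb(S_1'\le s_1)\ge\frac{\eta^3\sqrt m}{28}\cdot\frac{e^{10\Gamma}}{2\sqrt{2n}}
\ge\frac{\eta^{-7}}{80}\ge\frac1\eta .
\]
The scores are independent and identically distributed under $\Pb$. Hence
$\Pb(\min_hS'_h>s_1)\le e^{-1/\eta}\le\eta$.

Now suppose that $\theta(\psi)>\theta_0+40\sqrt{\Gamma'/m'}=\theta_0+8s_1/m'$.
By \eqref{eq:Lambda}, $\psi>32s_1/m'$, and therefore
\[
\psi s_1-m'\Lambda(\psi)\le\frac{m'\psi^2}{32}-\frac{3m'\psi^2}{32}
\le-\frac{m'\psi^2}{32}-\Gamma' .
\]
By \eqref{eq:erase}, the expected number of predictors with such a $\psi_h$ and
with $S'_h\le s_1$ is at most
\[
\lambda e^{-\Gamma'}\Big(\sqrt{\frac{8\pi}{m'}}+\frac8{\sqrt m}\Big)
\le\eta^3\sqrt{\frac m{m'}}\;e^{-\Gamma'}\le\eta .
\]
As $\phi_{n'+m'}$ has minimal score, the last claim follows. $\Box$

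\subsubsection{Proof of Lemma \ref{lem:cell}}

\noindent The number $k$ of observations in a cell has mean $n_0$ for the whole
sample, and $(1-p_n)n_0\ge n_0/2$ for the subsample. We have
$p_nn_0\le4/w^2$ and $1/w^2\le n_0/4$. So the cell is regular as soon as $k$ is
within $1/w^2$ of its mean. If $p_nV<4$, then $K=1$ and $k$ is not random.
Otherwise, Chebyshev's inequality bounds the probability of a larger deviation
by $nw^4=V^2/n$.

Given $k$, for $\psi\in\{w/2,w\}$, we have as in \eqref{eq:erase}
\[
M\,\Pb(S_{jh}=s,\ \psi_{jh}=\psi\mid k)=\frac MZ\,q_k(s)\,e^{\psi s-(k-n_0)\Lambda(\psi)},
\qquad w\sqrt{n_0}\le\frac MZ\le2w\sqrt{n_0}.
\]
In a regular cell, $|k-n_0|\Lambda(w)\le5/8$ and
$1/w^2\le n_0/4\le k\le9n_0/4$. The first point follows by taking the ratio for
the two values of $\psi$.

By \eqref{eq:binom}, the displayed quantity is at most $Cwe^{\psi s}$. Its sum
over the lattice points $s\le t/w$ is at most
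$Cwe^{\psi t/w}/(1-e^{-\psi})\le Ce^{\psi t/w}$. This is the second point.

Finally, $[0,1/w]$ contains at least $1/(2w)$ lattice points. Each of them
satisfies $s^2\le k$ and $s\le k/4$, because $w\le1/4$. By \eqref{eq:binom}, the
displayed quantity is at least $cw$ at these points. So
$M\,\Pb(S_{jh}\le1/w\mid k)\ge c$, and the third point follows by independence
over $h$. $\Box$

\begin{thebibliography}{99}

\bibitem{ABPS22} A. Aghbalou, P. Bertail, F. Portier and A. Sabourin.
Cross-validation on extreme regions. arXiv:2202.00488, 2022.

\bibitem{Ash65} R. B. Ash. \emph{Information Theory}. Interscience, 1965.

\bibitem{BKL99} A. Blum, A. Kalai and J. Langford. Beating the hold-out: bounds
for $k$-fold and progressive cross-validation. \emph{COLT}, 1999.

\bibitem{CL06} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and
Games}. Cambridge University Press, 2006.

\bibitem{Cor10} M. Cornec. Concentration inequalities of the cross-validation
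estimator for Empirical Risk Minimiser. arXiv:1011.0096, 2010.

\bibitem{Cox75} D. R. Cox. A note on data-splitting for the evaluation of
significance levels. \emph{Biometrika}, 62, 1975.

\bibitem{Daw94} A. P. Dawid. Selection paradoxes of Bayesian inference. In
\emph{Multivariate Analysis and Its Applications}, IMS Lecture Notes 24, 1994.

\bibitem{DW79} L. Devroye and T. Wagner. Distribution-free inequalities for the
deleted and holdout error estimates. \emph{IEEE Trans. Inform. Theory}, 25, 1979.

\bibitem{DY79} P. Diaconis and D. Ylvisaker. Conjugate priors for exponential
families. \emph{Ann. Statist.}, 7, 1979.

\bibitem{Efr11} B. Efron. Tweedie's formula and selection bias. \emph{J. Amer.
Statist. Assoc.}, 106, 2011.

\bibitem{FST14} W. Fithian, D. Sun and J. Taylor. Optimal inference after model
selection. arXiv:1410.2597, 2014.

\bibitem{GNSW24a} M. Gastpar, I. Nachum, J. Shafer and T. Weinberger. Fantastic
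generalization measures are nowhere to be found. \emph{ICLR}, 2024.

\bibitem{GNSW24b} M. Gastpar, I. Nachum, J. Shafer and T. Weinberger. Which
algorithms have tight generalization bounds? arXiv:2410.01969, 2024.

\bibitem{Hoe63} W. Hoeffding. Probability inequalities for sums of bounded
random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.

\bibitem{KR99} M. Kearns and D. Ron. Algorithmic stability and sanity-check
bounds for leave-one-out cross-validation. \emph{Neural Computation}, 11, 1999.

\bibitem{KL24} D. Kivaranovic and H. Leeb. A (tight) upper bound for the length
of confidence intervals with conditional coverage. \emph{Electron. J. Stat.},
18, 2024.

\bibitem{LB24} Y. Luo and R. F. Barber. The limits of assumption-free tests for
algorithm performance. arXiv:2402.07388, 2024.

\bibitem{NUW25} I. Nachum, R. Urbanke and T. Weinberger. The structure of
cross-validation error: stability, covariance, and minimax limits.
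arXiv:2511.03554, 2025.

\bibitem{NUW26} I. Nachum, R. Urbanke and T. Weinberger. Minimax limits of
$k$-fold cross-validation via majority. arXiv:2605.25859, 2026.

\bibitem{RZ16} D. Russo and J. Zou. Controlling bias in adaptive data analysis
using information theory. \emph{AISTATS}, 2016.

\bibitem{SS86} H. Sackrowitz and E. Samuel-Cahn. Evaluating the chosen
population: a Bayes and minimax approach. In \emph{Adaptive Statistical
Procedures and Related Topics}, IMS Lecture Notes 8, 1986.

\bibitem{Sto74} M. Stone. Cross-validatory choice and assessment of statistical
predictions. \emph{J. Roy. Statist. Soc. B}, 36, 1974.

\bibitem{VW96} A. van der Vaart and J. Wellner. \emph{Weak Convergence and
Empirical Processes}. Springer, 1996.

\bibitem{ZJ23} T. Zrnic and M. I. Jordan. Post-selection inference via
algorithmic stability. \emph{Ann. Statist.}, 51, 2023.

\end{thebibliography}

\end{document}
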